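# Domain Restriction and Reverse Hölder Priors for Rarity-Free Inference on Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when condition propagation with domain restriction makes the number of particles independent of how rare a program's observations are. For affine straight-line programs with $n\ge2$ draws from a prior of infinite support, this happens exactly when the prior has a density on a compact interval that satisfies the reverse Hölder inequality with exponent $n$. For uniform priors, the worst-case number of particles is $e^{n/e+o(n)}$ with resampling and $n!\,e^{-n+o(n)}$ without it. Normal priors fail the criterion. A modified propagation rule handles every log-concave program, with $e^{n+o(n)}$ particles in the worst case.

## 1. Introduction

**Rare Observations.** If the observations of a probabilistic program hold with probability $p$, forward sampling needs about $1/p$ runs to satisfy them once. Hasuo et al. [1] attack this cost with two techniques. *Control-data separation* fixes a control flow, which leaves a straight-line program. *Condition propagation* moves the observations of that program backwards. It is followed by *domain restriction*: each draw is confined to the values that can still succeed, and the particle is weighted by their prior mass. Related combinations of path splitting and preconditions appear in [2, 3, 4].

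**The Question.** After an exact transformation of this kind no particle violates an observation, but the weights may still be very uneven. The evidence in [1] that the transformation is efficient is experimental. We ask:

> Is there a number of particles that estimates the likelihood of a control flow to a given *relative* error, however rare its observations are?

If so, we call the sampler *rarity-free*. This is a uniform version of the robustness properties studied in rare-event simulation [5]. We answer the question for programs with affine assignments and linear guards.

**Answer 1: Which Priors Work.** The answer depends on the prior $\mu$ and on the number $n$ of draws. Leaving aside finitely supported priors, domain restriction is rarity-free if and only if $\mu$ belongs to the reverse Hölder class $\mathrm{RH}_n$ of harmonic analysis (Theorem 7). Its weights have uniformly bounded relative variance if and only if $\mu\in\mathrm{RH}_{2n-1}$. For example, $\mathtt{Beta}(a,b)$ is rarity-free exactly when $\min(a,b)>1-1/n$.

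The closest earlier results concern one family of priors or one family of events. Domain restriction is a continuous relative of Knuth's estimator [6], and for normal priors it is essentially the Genz, or GHK, simulator [7]. Botev [8] repairs the poor tail behavior of that simulator by exponential tilting. Ben Rached et al. [9] obtain bounded relative error by truncation for left tails of sums, under a growth condition on the distribution function at zero. We know of no earlier necessary and sufficient condition.

**Answer 2: How Many Particles.** For uniform priors we find the worst case over all observations (Theorem 9). Resampling lowers it from $n!\,e^{-n+o(n)}$ to $e^{n/e+o(n)}$ particles. Exponential deterioration of sequential importance sampling is known in other settings [10, 11], and Ridgway [10] adds resampling to the GHK simulator for that reason. Our upper and lower bounds have matching exponents. The lower bounds use the truncation argument of Chatterjee and Diaconis [12].

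**Answer 3: A Repair.** Replacing the existential quantifier of condition propagation by a supremum of densities gives a sampler that is rarity-free on all log-concave programs (Theorem 11). These include normal and exponential priors, as well as normal soft conditioning. Steering particles by the value of an optimal completion is a familiar idea in small-noise asymptotics [13]. What we add is a sharp bound that is uniform over all log-concave targets.

**Contributions and Organization.** Section 2 defines the programs and the samplers. Section 3 presents our main result, the classification of priors. Section 4 gives the particle counts. Section 5 returns to programs with branches and shows that both techniques of [1] are needed. The longer proofs are in Appendix A.

We count particles and treat one-dimensional sampling and integration as exact. Our lower bounds concern these samplers only: log-concave integrals can be approximated in polynomial time by Markov chain methods [14].

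**Notations.** We write $x_{1:i}$ for $(x_1,\dots,x_i)$ and $|A|$ for Lebesgue measure. The average of $g$ over $A$ is $\langle g\rangle_A=|A|^{-1}\int_Ag$. For a distribution $\mu$, we write $\mu(g)$ for $\int g\,d\mu$ and $\mu_A$ for $\mu$ conditioned on $A$. Logarithms are natural.

## 2. Affine Programs and Their Samplers

### 2.1. Affine Straight-Line Programs

**Definition 1 (affine program).** A program is *affine* if

- its probabilistic assignments use distributions on $\mathbb R$ with constant parameters, called its *priors*;
- its deterministic assignments are affine; and
- each guard is a linear inequality, and each observation is a conjunction of linear inequalities.

Coefficients are arbitrary reals, and inequalities may be strict.

Fixing a complete control flow turns guards into observations. After substituting the deterministic assignments, we obtain an *affine straight-line program*
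$$x_1\sim\mu_1;\ \dots;\ x_n\sim\mu_n;\ \mathtt{observe}(x_{1:n}\in P),$$
where $P$ is a convex polyhedron. Its *feasible set* is $K=P\cap\prod_i\operatorname{supp}\mu_i$. Its *likelihood* is $p=(\mu_1\otimes\dots\otimes\mu_n)(K)$, which we assume positive. Its *posterior* $\pi$ is the product measure conditioned on $K$.

**Example 2 (the simplex program).** Consider a loop that accumulates uniform draws, like the one used to illustrate propagation in [1]. Asking that the sum is still at most $1$ after $n$ iterations gives $\mu_i=\mathtt{unif}(0,1)$ and $P=\{x_1+\dots+x_n\le1\}$. Here $p=1/n!$.

### 2.2. Domain Restriction

**Definition 3 (domain restriction).** Let $K_i$ be the projection of $K$ onto the first $i$ coordinates. The *domain* and the *kernel* of the $i$-th draw are
$$D_i(x_{1:i-1})=\{y\mid (x_{1:i-1},y)\in K_i\},\qquad Q_i(x_{1:i-1},\cdot)=\mu_i\bigl(\cdot\cap D_i(x_{1:i-1})\bigr).$$

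This is the transformation $\mathrm{CP}^{\mathrm{DR}}$ of [1] with the strongest permitted choices of its formulas $\psi$ and $\xi$. If the supports are intervals, each domain is an interval whose endpoints are found by linear programming.

### 2.3. Two Likelihood Estimators

The next definition makes sense for any finite kernels $Q_i$. We reuse it in Section 4.2.

**Definition 4 (estimators).** Let $w_i(x_{1:i-1})=Q_i(x_{1:i-1},\mathbb R)$. To *extend* a particle $x_{1:i-1}$ is to append a draw from $Q_i/w_i$. Fix a number $N$ of particles.

- The *plain estimator* extends $N$ independent particles $n$ times. It returns the average $\hat p$ of their weights $W=w_1\cdots w_n$. A particle that meets $w_i=0$ has weight $0$.
- The *SMC estimator* starts with $N$ empty particles and $\hat p_0=1$. At step $i$ it multiplies $\hat p_{i-1}$ by the average of $w_i$ over the particles, obtaining $\hat p_i$. It then creates $N$ particles $x^1_{1:i},\dots,x^N_{1:i}$ independently, each by choosing a parent in proportion to $w_i$ and extending it. It returns $\hat p=\hat p_n$, or $0$ if all weights vanish at some step.

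Let $p_i$ be the total mass of the measure $Q_1\cdots Q_i$ on $\mathbb R^i$, and let $\eta_i$ be its normalization. Thus $p_n=p$ and $\eta_n=\pi$. Put
$$V_i=Q_{i+1}\cdots Q_n1,\qquad h_i=p_iV_i/p .$$
Then $h_i$ is the density of the posterior law of $x_{1:i}$ with respect to $\eta_i$. Induction gives the usual identities [15]
$$\mathbb E[Wg(x_{1:n})]=p\,\pi(g),\qquad \mathbb E\Bigl[\frac{\hat p_i}{N}\sum_{j}g(x^j_{1:i})\Bigr]=p_i\,\eta_i(g).\tag{1}$$

**Proposition 5 (particle bounds).** *Let $q=1+s$ with $0<s\le1$, and let $\varepsilon,\tau,L>0$. The plain estimator satisfies*
$$\mathbb P(|\hat p/p-1|>\varepsilon)\le 8\varepsilon^{-q}N^{-s}\,\mathbb E(W/p)^q,\tag{2}$$
$$\mathbb P(\hat p\ge p/2)\le N/\tau+2\pi(W\le\tau p).\tag{3}$$
*The SMC estimator satisfies*
$$\mathbb P(|\hat p/p-1|>\varepsilon)\le n/L+8n\varepsilon^{-q}(L/N)^s\max_i\eta_i(h_i^q),\tag{4}$$
$$\mathbb P(\hat p_i\ge p_i/2\text{ and }\hat p\ge p/2)\le 2N/\tau+2\pi(h_i\le\tau)\quad\text{for each }i.\tag{5}$$

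*Proof.* Martingale differences satisfy $\mathbb E|\sum\Delta_k|^q\le2\sum\mathbb E|\Delta_k|^q$ for $1\le q\le2$ [16]. Centering increases a $q$-th moment by a factor of at most $4$. Markov's inequality now gives (2).

For (3), let $H$ be the event that some weight exceeds $\tau p$. Then $\mathbb P(H)\le N/\tau$, and $\mathbb E[\hat p\,\mathbf 1_{H^c}]\le p\,\pi(W\le\tau p)$ by (1). Apply Markov's inequality.

For SMC, $M_i=\frac{\hat p_i}{Np_i}\sum_jh_i(x^j_{1:i})$ is a martingale with $M_0=1$ and $M_n=\hat p/p$. Conditionally on the first $i-1$ steps, $\hat p_i$ is constant and the new particles are i.i.d. Hence $\mathbf 1_{\hat p_i\le Lp_i}(M_i-M_{i-1})$ is a sum of $N$ martingale differences. By (1), each has $q$-th absolute moment at most $4N^{-q}L^s\eta_i(h_i^q)$. The probability that $\hat p_i>Lp_i$ for some $i$ is at most $n/L$. This gives (4).

For (5), let $H$ be the event that $h_i(x^j_{1:i})>\tau$ for some $j$. By (1),
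$$\mathbb P(H,\ \hat p_i\ge p_i/2)\le2N\eta_i(h_i>\tau)\le2N/\tau .$$
Moreover, $\mathbb E[M_n\mathbf 1_{H^c}]=\mathbb E[M_i\mathbf 1_{H^c}]\le\pi(h_i\le\tau)$. Apply Markov's inequality again. ∎

## 3. A Classification of Priors

**Definition 6 (reverse Hölder prior).** Let $r>1$. A distribution $\mu$ is in $\mathrm{RH}_r$ if its support is a compact interval $S$ and it has a density $f$ such that, for some constant $C$,
$$\langle f^r\rangle_I\le C\langle f\rangle_I^{\,r}\qquad\text{for every interval }I\subseteq S .$$

With a finitely supported prior and fixed $n$, positive likelihoods are bounded below, so rarity does not arise. With $n=1$, domain restriction computes $p$ exactly. The following theorem covers all other cases.

**Theorem 7 (classification).** *Let $n\ge2$, and let $\mu$ be any distribution on $\mathbb R$ with infinite support. Apply domain restriction to the affine straight-line programs with $n$ draws from $\mu$.*

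1. *If $\mu\in\mathrm{RH}_n$, there is a constant $C$ with the following property. For $0<\varepsilon<1$ and $N\ge C\varepsilon^{-C}$, both estimators satisfy $\mathbb P(|\hat p/p-1|>\varepsilon)\le\varepsilon$ on every program.*
2. *If $\mu\notin\mathrm{RH}_n$, then for every $N$ and $\varepsilon>0$ there is a program on which both estimators satisfy $\mathbb P(\hat p\le\varepsilon p)\ge1-\varepsilon$.*
3. *For each $q>1$, the moment $\mathbb E(W/p)^q$ is bounded over all programs if and only if $\mu\in\mathrm{RH}_{q(n-1)+1}$.*

*Part 1 and the "if" direction of Part 3 also hold when the draws use different priors from the stated class.*

The proof is in Appendices A.2 and A.3. To see where the exponent comes from, observe that $x_1\in I$ and that all other draws are within $\delta$ of $x_1$. Propagation learns nothing about $x_1$ beyond $x_1\in I$, so $x_1$ is drawn with density proportional to $f$. For small $\delta$, its posterior density is nearly proportional to $f^n$. The theorem says that, once the prior is regular enough to lie in some reverse Hölder class, these diagonal observations are the only obstruction.

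**Example 8.**

- A density that is bounded above and away from zero on a compact interval lies in every $\mathrm{RH}_r$. This covers uniform priors. It also covers normal draws observed to lie in a fixed bounded interval, as in the benchmark `obsLoop` of [1].
- The function $x^{a-1}$ satisfies the inequality of Definition 6 on $[0,1]$ exactly when $r(a-1)>-1$. So $\mathtt{Beta}(a,b)$ is rarity-free for $n$ draws exactly when $\min(a,b)>1-1/n$. Its relative variance is bounded exactly when $\min(a,b)>1-1/(2n-1)$.
- Normal, exponential, gamma, Cauchy, Poisson and $\mathtt{Beta}(\frac12,\frac12)$ priors all fail with two draws.

The proof of Part 2 uses only the first draw. It therefore also applies to every weaker sound choice of the propagated formulas.

## 4. The Number of Particles

For an estimator and a class of programs with $n$ draws, the *particle complexity* is the least $N$ such that $\mathbb P(|\hat p/p-1|\le\frac12)\ge\frac34$ throughout the class. The upper bounds below also hold for any other fixed accuracy and confidence.

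### 4.1. Uniform Priors

**Theorem 9 (uniform priors).** *Apply domain restriction to the affine straight-line programs with $n$ uniform draws.*

1. *For every $q\ge1$,*
$$\mathbb E(W/p)^q\le\prod_{k=1}^n\frac{k^q}{q(k-1)+1},$$
*with equality for the simplex program.*
2. *The particle complexity of the plain estimator is $n!\,e^{-n+o(n)}$.*
3. *The particle complexity of the SMC estimator is $e^{n/e+o(n)}$.*

The proof is in Appendix A.4. As an instance of Part 1, every such program with five draws has $\mathbb EW^2<15.3\,p^2$, however small $p$ is. In Part 3, the bottleneck for the simplex program occurs after a fraction $1/e$ of the draws.

### 4.2. Propagating Densities

Let $x_1,x_2$ be normal, and observe $x_1+x_2>t$ with $t$ large. Every value of $x_1$ has a feasible completion, so propagation does not restrict it. The logical condition does not record how improbable the completion is. The following rule does.

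**Definition 10 (density propagation).** Let $F(x_{1:n})$ be the product of the prior densities, the soft weights and the indicators of the observations of a straight-line program. The program is *log-concave* if $F$ is log-concave and $0<p=\int F<\infty$. Put $F_0=1$ and, for $1\le i\le n$,
$$F_i(x_{1:i})=\sup_{x_{i+1:n}}F(x_{1:n}),\qquad Q_i(x_{1:i-1},dy)=\frac{F_i(x_{1:i-1},y)}{F_{i-1}(x_{1:i-1})}\,dy ,$$
with $0/0=0$.

An integrable log-concave function with positive integral decays exponentially, so these kernels and the masses $p_i=\int F_i$ are finite. Evaluating $F_i$ is a convex optimization problem, and each draw is from a one-dimensional log-concave density. For affine programs with uniform priors, the rule gives the same estimators as domain restriction.

**Theorem 11 (log-concave programs).** *Under density propagation, every log-concave program satisfies*
$$\eta_i(h_i^q)\le\frac{\Gamma(q(n-i)+1)}{\Gamma(n-i+1)^q}\qquad(q\ge1,\ 1\le i\le n).$$
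*The particle complexity of the SMC estimator on this class is $e^{n+o(n)}$.*

The proof is in Appendix A.5. The bound does not depend on the scales of the priors, the strength of the soft conditioning, or how far into the tails the observations lie.

## 5. Consequences for Hierarchical Sampling

Control-data separation carries these guarantees over to programs with branches.

**Corollary 12.** *Fix $n\ge2$, $0<\varepsilon<1$ and finitely many priors in $\mathrm{RH}_n$. There is an $N$ with the following property. Take any affine program over these priors, and any finite set of its complete control flows with at most $n$ draws each. Let $p_l$ be the likelihood of flow $l$, and estimate it using domain restriction and $N$ particles. Then either estimator satisfies*
$$\mathbb E\Bigl|\sum_l\hat p_l-\sum_lp_l\Bigr|\le4\varepsilon\sum_lp_l .$$

*Proof.* Pad shorter flows with unconstrained draws. By unbiasedness and Theorem 7(1),
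$$\mathbb E|\hat p_l-p_l|=2\,\mathbb E(p_l-\hat p_l)_+\le4\varepsilon p_l .$$
If $p_l=0$, then $\hat p_l=0$ almost surely. Sum over $l$. ∎

**Example 13 (both techniques are needed).** Consider the following program with a parameter $0<d<1$.

```
x ~ unif(0,1);  y ~ unif(0,1);
if (x > d) then observe(y < d^2) else skip
```

Its likelihood is at least $d$.

- With separation alone, particles are drawn from the priors. Both flows get the estimate $0$ with probability at least $1-2Nd$.
- With exact propagation alone, the propagated condition is $x\le d\lor y<d^2$, and $x$ is unrestricted. With probability at least $1-Nd$, all particles have $x>d$ and the estimate is $d^2$.
- With both techniques, one particle per flow gives the exact likelihood.

This gives a precise form to the claim in [1] that the two techniques reinforce each other. Separation makes each feasible set convex, and convexity controls the weights of domain restriction.

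For while loops, the guarantee applies flow by flow. Theorem 9 shows that its exponential dependence on the number of iterations is unavoidable for these estimators. We leave open whether adding a few Markov moves to each SMC step enlarges the class of rarity-free priors.

## Appendix A. Deferred Proofs

### A.1. Classical Facts

**Weights.** Let $w\ge0$ be integrable and not almost everywhere zero on a bounded interval, and write $w(E)=\int_Ew$. The following conditions define the class $A_\infty$. Each is required for all subintervals $I$ and Borel sets $E\subseteq I$. They are equivalent, and the constants in one depend only on those in another [17].

- **(W1)** $|\{x\in I\mid w(x)\ge c\langle w\rangle_I\}|\ge c|I|$ for some $c>0$.
- **(W2)** $\langle w^r\rangle_I\le C\langle w\rangle_I^r$ for some $r>1$ and $C$.
- **(W3)** $w(E)\le C(|E|/|I|)^\theta\,w(I)$ for some $C,\theta>0$.
- **(W4)** $|E|/|I|\le C(w(E)/w(I))^\theta$ for some $C,\theta>0$.

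Gehring's lemma [18] says that (W2) with exponent $r$ implies (W2) with some larger exponent. These facts are usually stated on $\mathbb R$. The interval versions follow by extending $w$ by repeated reflection. We also use that the maximal operator $\mathcal Mg(x)=\sup_{I\ni x}\langle|g|\rangle_I$ is bounded on $L^r(\mathbb R)$ for $r>1$.

**Sections of Convex Sets.** Berwald's inequality [19] states that, for a concave $\phi\ge0$ on a convex body $A\subseteq\mathbb R^i$, the function $t\mapsto\bigl(\binom{i+t}{i}\langle\phi^t\rangle_A\bigr)^{1/t}$ is nonincreasing for $t>0$.

Let $K\subseteq\mathbb R^n$ be bounded and convex with $|K|>0$. Let $1\le i<n$ and $m=n-i$, and let $v(x)$ be the volume of the section of $K$ over $x\in K_i$. By the Brunn–Minkowski inequality, $v^{1/m}$ is concave. Comparing $t=m$ with $t=qm$ gives
$$\frac{\langle v^q\rangle_{K_i}}{\langle v\rangle_{K_i}^q}\le\prod_{j=1}^i\frac{(1+m/j)^q}{1+qm/j}.\tag{A.1}$$
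Taking $q$-th roots and letting $q\to\infty$ gives the Rogers–Shephard bound
$$v(x)\le\binom ni\frac{|K|}{|K_i|}.\tag{A.2}$$
Apply the case $i=1$ to $K$ and then to its successive sections. At every interior point of $K$ we obtain
$$|D_1|\,|D_2(x_1)|\cdots|D_n(x_{1:n-1})|\le n!\,|K|.\tag{A.3}$$

### A.2. Proof of Theorem 7: Sufficiency

Let $q>1$ and $r=q(n-1)+1$. Suppose that each $\mu_j$ lies in $\mathrm{RH}_r$, with density $f_j$. The constants below depend on $n$, $q$ and the priors, but not on the observation. The feasible set $K$ is bounded and convex, and $|K|>0$.

Let $I_j$ be the projection of $K$ onto coordinate $j$, and put $g_j=f_j\mathbf 1_{I_j}/\langle f_j\rangle_{I_j}$. Replacing each $f_j$ by $g_j$ multiplies the kernels by constants. This changes none of $W/p$, $\eta_i$ and $h_i$, so we make the replacement.

Under the uniform distribution on $K_i$, each coordinate $j\le i$ has density at most $n/|I_j|$. This is (A.2) for the projection onto that coordinate. Hence, for exponents $e_j\ge0$ with $\sum_je_j\le r$, Hölder's inequality gives
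$$\Bigl\langle\prod_{j\le i}(\mathcal Mg_j)(x_j)^{e_j}\Bigr\rangle_{K_i}\le\prod_{j\le i}\bigl(n\langle(\mathcal Mg_j)^r\rangle_{I_j}\bigr)^{e_j/r}\le C.\tag{A.4}$$
The last step uses the maximal theorem and $\langle g_j^r\rangle_{I_j}\le C$. Since $g_j\le\mathcal Mg_j$ almost everywhere, it follows that $p_i\le C|K_i|$.

Next we bound $p$ from below. The set $\{g_j<c\}$ carries at most a fraction $c$ of the mass of $g_j$. By (W4), we can therefore choose $c>0$ so that $|\{x\in I_j\mid g_j(x)<c\}|\le|I_j|/(2n^2)$ for every $j$. Then all $g_j(x_j)$ are at least $c$ on at least half of $K$. Thus
$$p\ge c^n|K|/2 .\tag{A.5}$$

*The weight.* We have $W=\prod_j|D_j|\langle g_j\rangle_{D_j}$. Here $\langle g_1\rangle_{D_1}=1$, and $x_j\in D_j$ for all $j$. So (A.3) gives $W\le n!\,|K|\prod_{j\ge2}\mathcal Mg_j(x_j)$ almost everywhere on $K$. By (1),
$$\mathbb EW^q=\int_KW^{q-1}\prod_jg_j(x_j)\,dx\le C|K|^q ,$$
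where (A.4) applies because the exponents add up to $(n-1)(q-1)+n=r$. With (A.5), this proves the "if" direction of Part 3.

*The functions $h_i$.* Let $1\le i<n$. The value $V_i(x)$ is the integral of $\prod_{j>i}g_j$ over the section of $K$ above $x$. Jensen's inequality on that section, followed by (A.2) and (A.4), gives
$$\int_{K_i}V_i^q\prod_{j\le i}g_j\le\Bigl(\binom ni\frac{|K|}{|K_i|}\Bigr)^{q-1}\int_K\prod_{j\le i}g_j\prod_{j>i}g_j^q\le C\frac{|K|^q}{|K_i|^{q-1}} .$$
The exponents here add up to $i+q(n-i)\le r$. Multiplying the left-hand side by $p_i^{q-1}p^{-q}$ yields $\eta_i(h_i^q)$. This is bounded, by $p_i\le C|K_i|$ and (A.5). Also $h_n=1$.

Finally, suppose that the priors lie in $\mathrm{RH}_n$. By Gehring's lemma they lie in $\mathrm{RH}_{q(n-1)+1}$ for some $q\in(1,2]$. Part 1 follows from (2), and from (4) with $L=2n/\varepsilon$. ∎

### A.3. Proof of Theorem 7: Necessity

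Write $S=\operatorname{supp}\mu$, $D=D_1$ and $V=V_1$. On $S$, the value $V(x)$ is the prior probability of the observation given $x_1=x$. We have $\eta_1=\mu_D$ and $h_1=\mu(D)V/p$. Call $\mu$ *flat* if there is a $\kappa>0$ such that every program with $n$ draws satisfies
$$\mu_D(h_1\ge\kappa)\ge\kappa .\tag{A.6}$$

Suppose that $\mu$ is not flat. Given $\kappa$, take a program violating (A.6), and let $A=\{x\in D\mid h_1(x)\ge\kappa\}$. Let $H$ be the event that one of the $N$ first draws lies in $A$. Then $\mathbb P(H)\le N\kappa$. For either estimator, the expectation of $\hat p$ given the first draws is $N^{-1}\sum_j\mu(D)V(x_1^j)$. Therefore
$$\mathbb E[\hat p\,\mathbf 1_{H^c}]\le\int_{S\setminus A}V\,d\mu\le\kappa p,\qquad \mathbb P(\hat p>\varepsilon p)\le N\kappa+\kappa/\varepsilon .$$
The same bounds hold if the first draws are restricted to a superset of $D$. Since $\kappa$ is arbitrary, Part 2 follows once we show that a flat prior lies in $\mathrm{RH}_n$.

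Assume from now on that $\mu$ is flat. Steps 1–3 use programs with two draws. They satisfy (A.6) because the other draws can be left unconstrained.

**Step 1: $\mu$ has no atoms, and $S$ is an interval.** Since $h_1\le V/p$, flatness gives $\mu(V\ge\kappa p)\ge\kappa\mu(D)$. Dominated convergence yields the following test.

> If a sequence of programs has $\inf p>0$ and $\mu(D)\ge d$, and $V\to0$ pointwise on $S\setminus E$, then $\mu(E)\ge\kappa d$.

*(i) There are finitely many atoms.* Suppose otherwise. Fix atoms $a\ne b$ and a sequence of distinct atoms $u_k$. Let $\varphi_k$ be the affine map with $\varphi_k(b)=a$ and $\varphi_k(a)=u_k$, and observe $x_2=\varphi_k(x_1)$. Then $p\ge\mu\{a\}\mu\{b\}$ and $a\in D$. For $x\ne b$ the points $\varphi_k(x)$ are distinct, so $V(x)=\mu\{\varphi_k(x)\}\to0$. The test gives $\mu\{b\}\ge\kappa\mu\{a\}$. This cannot hold for infinitely many $b$.

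*(ii) Every atom $a$ is isolated in $S$.* Otherwise take $u_k\in S\setminus\{a\}$ with $u_k\to a$. By (i), some $b\in S$ is not an atom. Define $\varphi_k$ as before. Its slope $\sigma_k$ is nonzero and tends to $0$. Observe $|x_2-\varphi_k(x_1)|<\delta|\sigma_k|$.

The section above $x$ contains $a$ exactly when $x\in E=(b-\delta,b+\delta)$. Hence $p\ge\mu(E)\mu\{a\}>0$. Also $a\in D$. For $x\notin E$, the sections shrink to $a$ without containing it, so $V(x)\to0$. The test gives $\mu(E)\ge\kappa\mu\{a\}$, which is false for small $\delta$.

*(iii) Both endpoints of any bounded gap of $S$ are atoms.* Otherwise, after a reflection, there are $u<v$ in $S$ with $(u,v)\cap S=\emptyset$ and $\mu\{u\}=0$. By (i), the atomless part of $\mu$ is nonzero. Let $b$ be its largest median. Then $\mu((b,b+\delta))>0$ for all $\delta>0$, and $\mu((a,b))>0$ for some $a<b$. Observe
$$a<x_1<b+\delta,\qquad u-\frac1k<x_2<v+\frac{v-u}{b-a}(x_1-b).$$
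For $x\in S\cap(a,b]$ the section contains $u$, so $x\in D$, while $V(x)=\mu((u-1/k,u])\to0$. For $x\in E=(b,b+\delta)$ the section contains a neighborhood of $v$ that does not depend on $k$. So $\inf p>0$. The test gives $\mu(E)\ge\kappa\mu((a,b))$, which is false for small $\delta$.

By (i) and (ii), the points of $S$ that are not atoms form a nonempty closed set. If there were an atom, the nearest point of this set would be an endpoint of a bounded gap, contrary to (iii). So there are no atoms. By (iii) again, there are no gaps.

**Step 2: $S$ is bounded.** Consider a program with two draws and an open polyhedron. Its domain $D$ is an interval, and $V>0$ on $D$. Let $G$ be the quantile function of $\mu_D$. Adding an observation $x_1\in I$ restricts $D$ to $I$ and leaves $V$ unchanged there. Applying (A.6) to all these programs shows that $V\circ G$ satisfies (W1) on $(0,1)$ with $c=\kappa$. By (W3) and (W4), there are $C,\theta>0$, depending only on $\kappa$, such that for all Borel sets $E$,
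$$\pi(x_1\in E)\le C\mu_D(E)^\theta,\qquad \mu_D(E)\le C\pi(x_1\in E)^\theta .$$

The two draws have the same prior, so we may exchange them. The same inequalities therefore hold for $x_2$, with $D$ replaced by the projection $D'$ of $K$ onto the second coordinate. Combining them, we obtain a constant $C_1$ such that, with $\beta=\theta^2$,
$$\mu_{D'}(E')\le C_1\,\mu_D(E)^\beta\qquad\text{whenever }x_2\in E'\text{ implies }x_1\in E\text{ on }K.\tag{A.7}$$

Suppose that $S$ is unbounded above, and observe $x_1+x_2>t$. Then $D=D'=S$. If $b$ is a median of $\mu$, then (A.7) with $E'=(-\infty,b]$ gives $\frac12\le C_1\mu((t-b,\infty))^\beta$. This fails for large $t$. The case where $S$ is unbounded below is symmetric. After an affine change of variable, we may assume $S=[0,1]$.

**Step 3: $\mu$ has a density satisfying (W3).** Let $I\subseteq S$ be an open interval, and let $E'\subseteq I$ be compact. For $t\in[0,\frac12]$, let $\varphi_t$ be the increasing affine bijection from $J_t=(t,t+\frac12)$ to $I$. Observe
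$$x_1\in J_t,\qquad x_2\in I,\qquad|x_2-\varphi_t(x_1)|<\delta .$$
Here $D=J_t$ and $D'=I$. Apply (A.7), taking for $E$ the preimage under $\varphi_t$ of the $\delta$-neighborhood of $E'$. Letting $\delta\to0$ gives
$$\mu_I(E')\le C_1\,\mu_{J_t}(\varphi_t^{-1}E')^\beta .$$

We have $\varphi_t^{-1}E'=t+E_0$ for a fixed set $E_0$ with $|E_0|=|E'|/(2|I|)$. By Fubini's theorem, $\int_0^{1/2}\mu(t+E_0)\,dt\le|E_0|$. So some $t$ satisfies $\mu(t+E_0)\le|E'|/|I|$. Every $J_t$ contains $(\frac14,\frac12)$ or $(\frac12,\frac34)$, so $\mu(J_t)$ is bounded away from zero. Hence
$$\mu_I(E')\le C_2\,(|E'|/|I|)^\beta .\tag{A.8}$$
Inner regularity extends (A.8) to all Borel sets $E'\subseteq I$. In particular, $\mu$ has a density $f$.

**Step 4: the exponent.** Fix an open interval $I\subseteq S$. Observe $x_1\in I$ and $|x_j-x_1|<\delta$ for $2\le j\le n$. Put
$$f_\delta(x)=\frac{\mu((x-\delta,x+\delta))}{2\delta},\qquad a_\delta=\mu_I(f_\delta^{\,n-1}).$$
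Then $D=I$ and $h_1=f_\delta^{\,n-1}/a_\delta$.

By Markov's inequality and (A.8), there is an $L$, independent of $I$, such that $\mu_I(f\ge L\langle f\rangle_I)<\kappa$. Since $f_\delta\to f$ almost everywhere, also $\mu_I(f_\delta>L\langle f\rangle_I)<\kappa$ for all small $\delta$. By (A.6), some point then satisfies both $h_1\ge\kappa$ and $f_\delta\le L\langle f\rangle_I$. Thus
$$a_\delta\le\kappa^{-1}(L\langle f\rangle_I)^{n-1}\qquad\text{for all small }\delta.\tag{A.9}$$
Fatou's lemma gives
$$\langle f^n\rangle_I/\langle f\rangle_I=\mu_I(f^{n-1})\le\kappa^{-1}(L\langle f\rangle_I)^{n-1}.$$
So $\mu\in\mathrm{RH}_n$, which proves Part 2.

For the "only if" direction of Part 3, suppose that $\mathbb E(W/p)^q\le B$ for all programs. Since $h_1=\mathbb E[W/p\mid x_1]$, we have $\mu_D(h_1)=1$ and $\mu_D(h_1^q)\le B$. Hölder's inequality gives $\frac12\le B^{1/q}\mu_D(h_1\ge\frac12)^{1-1/q}$. So $\mu$ is flat, and Steps 1–4 apply. For the programs of Step 4 we have $\mu_I(f_\delta^{\,q(n-1)})\le Ba_\delta^q$. By (A.9) and Fatou's lemma, $\mu\in\mathrm{RH}_{q(n-1)+1}$. ∎

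### A.4. Proof of Theorem 9

Rescale the priors to $\mathtt{unif}(0,1)$. Then $\eta_i$ is uniform on $K_i$, and $\eta_i(h_i^q)$ is the left-hand side of (A.1).

**Moments.** Let $B_n$ be the product in Part 1. For $n=1$ we have $W=p$. Given $x_1$, the remaining draws are those of domain restriction on the section above $x_1$. By induction,
$$\mathbb E[(W/p)^q\mid x_1]\le B_{n-1}h_1(x_1)^q .$$
The case $i=1$ of (A.1) now gives $\mathbb E(W/p)^q\le B_n$.

For the simplex program, put $R_i=1-x_1-\dots-x_i$. Under the sampler, $R_i=U_1\cdots U_i$ with independent uniform $U_j$, and $W=R_0\cdots R_{n-1}$. Therefore
$$W/p=\prod_{k=1}^nk\,U_{n+1-k}^{\,k-1},\tag{A.10}$$
whose $q$-th moment is $B_n$.

**Upper bounds.** Let $q=1+s$ and $\ell(a)=\log(1+a)-a/(1+a)$. For $a\ge0$,
$$\log\frac{(1+a)^q}{1+qa}=s\log(1+a)-\log\Bigl(1+\frac{sa}{1+a}\Bigr)\le s\,\ell(a)+\frac{s^2}2 .$$
Summing over $a=0,\dots,n-1$ gives
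$$\log B_n\le s\,(\log n!-n+1+\log n)+ns^2/2 .$$

The function $\ell$ is increasing, and $\ell(m/x)$ is the derivative of $x\log(1+m/x)$. With $m=n-i$, it follows that
$$\sum_{j=1}^i\ell(m/j)\le\int_0^i\ell(m/x)\,dx=i\log\frac ni\le\frac ne .$$
So (A.1) gives $\log\eta_i(h_i^q)\le sn/e+ns^2/2$.

Take $s=n^{-1/3}$, and take $L=8n$ in (4). By (2) and (4), it suffices to use $N=n!\,e^{-n+O(n^{2/3})}$ and $N=e^{n/e+O(n^{2/3})}$ particles, respectively.

**Lower bound without resampling.** Use the simplex program. By (1) and (A.10), the variables $U_{n+1-k}$ are independent under $\pi$, with densities $ku^{k-1}$. Hence, under $\pi$,
$$\log(W/p)=\log n!-\sum_{k=1}^n(1-1/k)E_k$$
with independent standard exponential $E_k$. This is $\log n!-n+o(n)$ in probability. Fix $\delta>0$ and put $\tau=n!\,e^{-(1+\delta)n}$. For $N\le n!\,e^{-(1+2\delta)n}$, the right-hand side of (3) tends to $0$.

**Lower bound with resampling.** Take $i=\lfloor n/e\rfloor$. For the simplex program, $h_i=\binom niR_i^{\,n-i}$. Under $\pi$, the variable $R_i$ has law $\mathtt{Beta}(n-i+1,i)$, so $R_i-(n-i)/n\to0$ in probability. Stirling's formula gives
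$$\log h_i=i\log(n/i)+o(n)=n/e+o(n)\qquad\text{in probability.}$$
Put $\tau=e^{(1/e-\delta)n}$. For $N\le e^{(1/e-2\delta)n}$, the right-hand side of (5) tends to $0$.

Now $\hat p_i$ is distributed as the SMC estimate for another program with $n$ draws, namely the one that observes only $x_1+\dots+x_i\le1$. Its likelihood is $p_i$. If the estimator succeeded with probability at least $\frac34$ on both programs, the left-hand side of (5) would be at least $\frac12$. So for large $n$ it fails on one of them. ∎

### A.5. Proof of Theorem 11

We use the following inequality [20]. If $Y\ge0$ has a log-concave survival function, then $t\mapsto(\mathbb EY^t/\Gamma(t+1))^{1/t}$ is nonincreasing for $t>0$. We apply it on the epigraph of $-\log F_i$, a device taken from the functional Berwald inequality of [21].

**Moments.** The case $i=n$ is trivial. Let $m=n-i\ge1$, and consider the convex set
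$$A=\{(x,t)\in\mathbb R^i\times\mathbb R\mid F_i(x)>e^{-t}\}.$$
Let $(X,T)$ have the log-concave density $e^{-t}\mathbf 1_A/p_i$. Then $X$ has law $\eta_i$. On $A$, define
$$\phi(x,t)=\bigl|\{y\in\mathbb R^m\mid F(x,y)>e^{-t}\}\bigr|^{1/m}.$$
The set $A$ is the projection of the convex set $\{(x,y,t)\mid F(x,y)>e^{-t}\}$. So $\phi$ is concave on $A$ by the Brunn–Minkowski inequality. Marginals of log-concave functions are log-concave (Prékopa's theorem). Hence $Y=\phi(X,T)$ has a log-concave survival function.

By Fubini's theorem,
$$\mathbb E[Y^m\mid X=x]=\frac{\int F(x,y)\,dy}{F_i(x)}=V_i(x).$$
Jensen's inequality and the quoted inequality now give
$$\eta_i(h_i^q)\le\frac{\mathbb EY^{qm}}{(\mathbb EY^m)^q}\le\frac{\Gamma(qm+1)}{(m!)^q}.$$

**Upper bound.** The probability density $t^me^{-t}/m!$ on $t>0$ is at most $1$. So the integral of its $q$-th power, which equals $\Gamma(qm+1)/((m!)^qq^{qm+1})$, is at most $1$. With $q=1+s$, we obtain
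$$\eta_i(h_i^q)\le q^{qm+1}\le q^{qn}\le e^{n(s+s^2)} .$$
Taking $s=n^{-1/3}$ and $L=8n$ in (4) shows that $e^{n+O(n^{2/3})}$ particles suffice.

**Lower bound.** Draw $x_1$ from $\mathtt{exponential}(1)$ and $x_2,\dots,x_n$ from $\mathtt{unif}(0,1)$. Observe $x_1\le2n$ and $2nx_j\le x_1$ for $j\ge2$. This program is log-concave, and $F_1(x_1)=e^{-x_1}$ on $[0,2n]$.

The posterior density of $x_1$ is proportional to $x_1^{n-1}e^{-x_1}$ on that interval. Hence $x_1/n\to1$ in probability under $\pi$, and $h_1(x_1)=(1+o(1))\,x_1^{n-1}/(n-1)!$. It follows that $\log h_1=n+o(n)$ in probability.

Since $\hat p_1=p_1$, inequality (5) with $i=1$ and $\tau=e^{(1-\delta)n}$ gives $\mathbb P(\hat p\ge p/2)\to0$ whenever $N\le e^{(1-2\delta)n}$. As $\delta>0$ is arbitrary, the particle complexity is $e^{n+o(n)}$. ∎
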